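# When Should Parallel Tempering Preserve the Mode Weights?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Weight-preserving tempering gives each mode of a target the same mass at every temperature. The adjustment that achieves this could equally impose any other masses, and we ask whether constant masses are the best choice. We first prove a high-dimensional scaling limit for the whole parallel tempering system, with any number of modes, unequal shapes and a general schedule of weights. The limit gives the exact asymptotic variance, and it does not require immediate mixing within modes. We then optimise over all temperature ladders and all weight schedules. For two modes, or any number of Gaussian modes, preserving the weights minimises the worst-case cost if and only if no mode holds more than half of the mass. The optimal ladder accepts 0.234 of the swaps *between different modes*, and tuning by expected squared jumping distance can be arbitrarily less efficient. With three modes of unequal shapes, weight preservation can lose an arbitrarily large factor even when no mode dominates.

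**Keywords:** Parallel Tempering · Multimodality · Optimal Scaling · Asymptotic Variance · Exclusion Process

## 1 Introduction

Suppose that we wish to estimate expectations under a density $\pi$ on $\mathbb R^d$ with several well-separated modes. Parallel tempering (PT) runs one chain at each of a ladder of inverse temperatures $\beta$ and lets neighbouring chains exchange states. A change of mode made by the hottest chain can then be handed down to the chain that targets $\pi$.

With the usual targets $\pi^\beta$, the mass of a mode can vary exponentially in $d$ along the ladder, which makes the algorithm exponentially slow (Woodard et al. 2009b). Tawn, Roberts and Rosenthal (2020), henceforth TRR, address this by multiplying each mode by a temperature-dependent constant, chosen to keep its mass fixed. Their Hessian adjusted tempering (HAT) algorithm is PT with targets built for this purpose.

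These constants are at the user's disposal, and other values would give the modes any masses we like at $\beta<1$. *Is it best to keep the masses fixed?* An answer requires the exact efficiency of the parallel algorithm as a function of the ladder and the weights. The existing diffusion limits do not supply this, since they follow a single chain. Here we compute that efficiency and then optimise it.

Section 2 reviews earlier work, and Section 3 defines the algorithms to be compared. Section 4 states the scaling limit and the optimality results. Section 5 lists what remains open. All proofs are in the Appendix.

## 2 Earlier Work

### 2.1 Scaling and Mixing of Tempering Algorithms

Atchadé et al. (2011) and Roberts and Rosenthal (2014) derive the acceptance rate 0.234 for temperature moves, assuming complete mixing at every level. TRR allow mode changes only at the hottest level. They show that weight-preserving *simulated* tempering converges to skew Brownian motion, on a time scale $d[\log d]^2$. Roberts et al. (2022) prove a similar result for the ALPS algorithm.

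For the *parallel* algorithm, the closest work is Tawn and Roberts (2018). They compute the limiting acceptance probability of one swap, maximise the expected squared jumping distance (ESJD), and find an optimal acceptance rate of at most 0.234. Syed et al. (2022) analyse round trips of PT under an assumption that makes successive acceptance decisions independent. Park (2026) tunes mode-specific weights in a modular simulated tempering scheme by controlling acceptance ratios.

Spectral gap bounds for PT are given by Madras and Zheng (2003), Woodard et al. (2009a) and Rudzis (2026), among others. The first two already project PT onto the vector of mode labels, as we shall. Such bounds separate polynomial from exponential behaviour, but they are not sharp enough to rank two efficient designs.

### 2.2 Particle Systems and Importance Sampling

The mode labels will behave as a multi-species exclusion process, in general of non-gradient type. We analyse it by the corrector method of Varadhan (1993) and Quastel (1992). Lemma 2(i) below is a form of Varadhan's decomposition, for which we give a short proof; see Bannai and Sasada (2021) for a general version. Fractional Brownian limits for occupation times of exclusion processes go back to Kipnis (1987) and Sethuraman (2000). Gu et al. (2026) treat non-gradient exclusion on the infinite lattice.

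In our main case, the design problem will reduce to choosing a proposal for self-normalised importance sampling on the set of modes. The best proposal for one function is classical (Geweke 1989). The minimax proposal, with its threshold at mass $1/2$, is due to Zhou (2025). What is new here is the reduction, together with a matching lower bound over all ladders and schedules.

## 3 Weight-Scheduled Tempering

Let $\pi=\sum_{j=1}^J w_jg_j$, where $J\ge2$ and the weights $w_j>0$ do not depend on $d$. Write $g_j^\beta$ for the normalised $\beta$-th power of the density $g_j$. As in Roberts et al. (2022), the mode label $j$ is carried as part of the state. This is exact when the $g_j$ have disjoint supports, and is otherwise a model for well-separated modes.

**Definition 1 (Design).** A design consists of a ladder $1=\beta_0>\dots>\beta_n=\beta_{\min}$ and positive probability vectors $W_0=w,W_1,\dots,W_n$. Level $k$ has state $(\eta_k,x_k)$ and target
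$$\pi_k(j,x)=W_k(j)\,g_j^{\beta_k}(x).$$
The design is *weight-preserving* if $W_k=w$ for all $k$.

**Definition 2 (Algorithm).** Time is continuous and measured in sweeps. There are three kinds of move.

1. Each pair $(k,k+1)$ proposes to swap states at rate 1, and accepts with the Metropolis probability $\alpha_k$.
2. Each $x_k$ follows a jump chain that is reversible for $g_{\eta_k}^{\beta_k}$, with spectral gap at least $\gamma$.
3. Level $n$ also follows a jump chain that can change the mode. It is reversible for $\pi_n$, with spectral gap at least $\rho$.

For each $d$ the jump rates are bounded. The process is started from its stationary law $\bigotimes_k\pi_k$.

Let $f(\eta_0,x_0)$ be a centred square-integrable function of the cold state, and let
$$\sigma^2(f)=\lim_{t\to\infty}\frac1t\operatorname{Var}\int_0^tf\,ds .$$
One iteration of the PT algorithm in TRR proposes one swap, so a sweep corresponds to $n$ iterations.

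**Definition 3 (Cost).** The cost of a design is the worst-case number of iterations per effectively independent sample,
$$\mathcal T=\sup_f\frac{n\,\sigma^2(f)}{\operatorname{Var}f}.$$

To each $f$ we attach the vector $m$ with entries $m_j=\mathbb E[f\,\mathbb 1_{\eta_0=j}]$. It lies in $V=\{m\in\mathbb R^J:\sum_jm_j=0\}$. Moreover $\operatorname{Var}f\ge\sum_jm_j^2/w_j$, with equality when $f$ depends only on the label. Vectors are identified with functions of a label, and are divided entrywise.

## 4 Scaling Limit and Optimal Design

### 4.1 Assumptions

We let $d\to\infty$, allow $\beta_{\min}\le1/2$ to depend on $d$, and assume the following throughout.

**(A1)** On $[\beta_{\min},1]$ we have $\partial_\beta^2\log\int g_j(x)^\beta dx=d\,I_j(\beta)$, where $I_j$ does not depend on $d$. On the union of these intervals, $\beta^2I_j(\beta)$ is bounded away from $0$ and $\infty$ and is uniformly continuous in $\log\beta$.

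**(A2)** $\gamma\to\infty$ and $\rho\sqrt d\to\infty$.

For fixed $\beta_{\min}$, (A1) holds for i.i.d. product modes with non-uniform factors whose powers are integrable for $\beta$ near $[\beta_{\min},1]$. For arbitrary $\beta_{\min}$ it holds in the Exponential Power Family, with factors proportional to $e^{-\lambda_j|x|^{r_j}}$ and $I_j=1/(r_j\beta^2)$. It also holds for Gaussian modes with arbitrary covariance matrices, with $I_j=1/(2\beta^2)$.

Assumption (A2) replaces the immediate mixing assumed by TRR. In particular, the hottest chain need only relax once in $o(\sqrt d)$ sweeps.

The size of step $k$, as seen by modes $i$ and $j$, is
$$\Delta_k(i,j)=\sqrt d\int_{\beta_{k+1}}^{\beta_k}(I_i+I_j)^{1/2}\,d\beta .$$
We call a sequence of designs *regular* if both of the following hold.

- $W_k=W(k/n)$ for a fixed positive Lipschitz function $W$ on $[0,1]$.
- For $i\ne j$, $\max_k|\Delta_k(i,j)-\Delta(k/n;i,j)|\to0$ for a positive continuous function $\Delta(\cdot\,;i,j)$.

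This covers the ladders with spacing $\ell(\beta)/\sqrt d$ when $\beta_{\min}$ is fixed, and the geometric ladders used by TRR in the Exponential Power Family. By Lemma 1, a swap between modes $i$ and $j$ at position $u=k/n$ then has limiting acceptance probability
$$c(u;i,j)=2\Phi\big(-\Delta(u;i,j)/2\big).$$

### 4.2 Main Results

Fix a positive probability vector $W$ and positive symmetric rates $c(i,j)$. Let $(\eta_k)_{k\in\mathbb Z}$ be i.i.d. with law $W$. Write $\tau_k$ for the shift by $k$, and $\nabla_kG$ for the change in $G$ when $\eta_k$ and $\eta_{k+1}$ are exchanged. A function is *local* if it depends on finitely many labels. For $p\in\mathbb R^J$ and local $g$, put
$$a_p=p(\eta_0)-p(\eta_1),\qquad Dg=\sum_{k}\nabla_0\tau_kg .$$
The *mobility matrix* $M=M(W,c)$ is the symmetric matrix with
$$p\cdot Mp=\inf_{g\text{ local}}\tfrac12\,\mathbb E_W\big[c(\eta_0,\eta_1)(a_p+Dg)^2\big].\tag{1}$$

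Let $\chi(W)=\operatorname{diag}(W)-WW^{T}$. Lemma 2 shows that $M$ is continuous in $(W,c)$ and invertible on $V$, and that for $m\in V$
$$m\cdot M^{-1}m\le\sum_{i<j}\frac{W(i)W(j)}{c(i,j)}\Big(\frac{m_i}{W(i)}-\frac{m_j}{W(j)}\Big)^2.\tag{2}$$
If $c(i,j)=c$ for all $i\neq j$, then
$$M=c\,\chi(W),\qquad m\cdot M^{-1}m=\frac1c\sum_j\frac{m_j^2}{W(j)}.\tag{3}$$

For a regular sequence of designs, write $M(u)=M(W(u),c(u))$. Let $(\lambda_a,\varphi_a)_{a\ge1}$ be the eigenpairs of the $V$-valued Sturm–Liouville problem
$$-(M\varphi')'=\lambda\,\chi(W)\varphi,\qquad\varphi'(0)=0,\quad\varphi(1)=0,$$
with the $\varphi_a$ orthonormal for $\int_0^1\varphi\cdot\chi(W)\varphi\,du$.

**Theorem 1 (Scaling limit).** *For a regular sequence of designs, the following hold as $d\to\infty$.*

*(a) Uniformly in $f$,*
$$\frac{\sigma^2(f)}n=2\int_0^1m\cdot M(u)^{-1}m\,du+o(1)\operatorname{Var}f .$$

*(b) If $\operatorname{Var}f$ is bounded and $m$ is fixed, then, weakly in $C[0,\infty)$,*
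$$n^{-3/2}\int_0^{n^2t}f\,ds\ \Longrightarrow\ Z(t)=\sum_a\big(m\cdot\varphi_a(0)\big)\int_0^tU_a(s)\,ds .$$
*Here the $U_a$ are independent stationary Ornstein–Uhlenbeck processes with covariances $e^{-\lambda_a|t|}$.*

*(c) The relaxation time is of exact order $n^2$ sweeps.*

**Remark 1.** The $U_a$ are the coordinates of a stochastic heat equation for the density of labels along the ladder. Suppose that $W\equiv w$ and that $c$ is a single constant. The process integrated in (b) then has covariance
$$\sum_j\frac{m_j^2}{w_j}\cdot2\sum_{l\ge0}e^{-c\pi^2(l+1/2)^2t},$$
so that
$$\operatorname{Var}Z(t)\sim\frac{8\,t^{3/2}}{3\sqrt{\pi c}}\sum_j\frac{m_j^2}{w_j}\qquad(t\to0).$$
Thus $Z$ resembles fractional Brownian motion of index $3/4$ at small times. Although the integrated autocorrelation time is only of order $n$ sweeps, batch means with batches of $tn^2$ sweeps capture only a fraction of order $\sqrt t$ of $\sigma^2(f)$.

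We now optimise. Call the target *balanced* if $I_i+I_j$ is the same function for all pairs $i\ne j$. Every two-mode target is balanced, as is every Gaussian mixture. For a balanced target put
$$\Lambda=\sqrt d\int_{\beta_{\min}}^1(I_1+I_2)^{1/2}d\beta .$$
Let $\kappa=\max_\Delta2\Delta^2\Phi(-\Delta/2)\doteq1.326$. The maximum is attained only at $\Delta_*\doteq2.38$, where $2\Phi(-\Delta_*/2)\doteq0.234$. Write $\langle y\rangle=\frac1n\sum_{k=0}^{n-1}\frac12(y_k+y_{k+1})$ for an average along the ladder.

**Theorem 2 (Optimal weights).** *Let the target be balanced, and let $w_1$ be its largest weight. All infima below are over all designs, regular or not.*

*(a) As $d\to\infty$,*
$$\inf\mathcal T\sim\frac{2\Lambda^2}{\kappa}\,\theta(w),\qquad\theta(w)=\begin{cases}1,&w_1\le1/2,\\4w_1(1-w_1),&w_1>1/2.\end{cases}$$
*The least cost of a weight-preserving design is asymptotic to $2\Lambda^2/\kappa$. Hence weight preservation is asymptotically optimal if and only if $w_1\le1/2$.*

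*(b) The infimum is attained asymptotically with equal steps $\Delta_k\to\Delta_*$. If $w_1\le1/2$, take $W_k=w$. Otherwise take, outside a vanishing proportion of levels at the cold end,*
$$W^*(1)=\tfrac12,\qquad W^*(j)=\frac{w_j}{2(1-w_1)}\quad(j\ge2).$$

*(c) If $w_1\le1/2$, every asymptotically optimal sequence has $\langle(W(j)-w_j)^2\rangle\to0$ for all $j$. Otherwise every such sequence has $\langle(W(1)-\frac12)^2\rangle\to0$.*

*(d) For a single function $f$, with bounded variance and fixed $m\neq0$,*
$$\inf n\sigma^2(f)\sim\frac{2\Lambda^2}\kappa\Big(\sum_j|m_j|\Big)^2 .$$

The reason for the threshold is that only swaps between different modes move any labels. A mode that occupies more than half of the ladder too often meets itself. For example, with $w_1=0.99$, weight preservation costs about 25 times the optimum.

### 4.3 Complexity Order and Acceptance Rates

For Gaussian modes with $\beta_{\min}=d^{-2}$, the choice made by TRR, Theorem 2 gives
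$$\inf\mathcal T\sim\frac8\kappa\,\theta(w)\,d[\log d]^2 .$$
So the order found by TRR for simulated tempering is also the cost of the parallel algorithm. No ladder ending at $\beta_{\min}$ and no choice of weights improves this order.

The tuning rule, however, differs from the one that ESJD suggests.

**Corollary 1.** *Take two Exponential Power modes with $w_1=w_2=1/2$ and $r_1\ne r_2$. Consider weight-preserving geometric ladders with $\log(\beta_k/\beta_{k+1})\sim\ell/\sqrt d$.*

*(a) The unique optimal $\ell$ accepts swaps between different modes with limiting probability 0.234, and it is asymptotically optimal among all designs. Its overall acceptance rate is strictly greater than 0.234.*

*(b) Let $r_2=2$. The limiting cost of the ESJD-optimal $\ell$, divided by the optimal cost, tends to infinity as $r_1\to\infty$.*

The optimal overall rate therefore lies outside the interval $[0,0.234]$ obtained from ESJD. The relevant rate can be monitored in HAT, which computes the mode assignments anyway.

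### 4.4 More than Two Modes of Unequal Shapes

Theorem 1 does not need balance, but the criterion in Theorem 2 does.

**Theorem 3.** *For every $R$ there is a three-mode Exponential Power target, with all weights below $1/2$, such that for all large $d$ every weight-preserving design costs at least $R$ times $\inf\mathcal T$.*

The example has a mode of weight $\varepsilon$ that is hard to swap. The better design gives it weight $\sqrt\varepsilon$. It is then common enough to reach the cold level at the required rate, and rare enough not to block the other modes.

## 5 Conclusion and Further Work

For balanced targets, the weights should be preserved unless one mode holds more than half of the mass. In that case the dominant mode should be reduced to one half. Either way, the rate 0.234 applies to swaps between different modes.

Several questions remain. For unbalanced targets, Theorem 1 gives the cost of each regular design, but we have not found the minimiser. We have assumed that the hottest chain mixes, and TRR point out that this can be problematic for random-walk Metropolis. We have also taken the weights $W_k$ as given, whereas HAT realises them only approximately. Finally, our lower bound uses reversibility, so it does not cover the even–odd schemes studied by Syed et al. (2022).

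## 6 Appendix

Constants $C$ do not depend on $d$, and $\|\cdot\|$ is the $L^2$ norm. Let $L$ be the generator, $\mathcal E$ its Dirichlet form, and $\mathcal E_{\rm sw}$ the part of $\mathcal E$ due to swaps. Put $c_k(i,j)=\mathbb E[\alpha_k\mid\eta_k=i,\eta_{k+1}=j]$, and abbreviate $c_k(\eta_k,\eta_{k+1})$ to $c_k$. For functions $Y,H$ of the labels,
$$\mathcal E_{\rm sw}(Y,H)=\tfrac12\sum_k\mathbb E[c_k\nabla_kY\,\nabla_kH].$$

Set
$$\|G\|_+^2=n^2\mathcal E(G),\qquad\|R\|_-=\sup\{\mathbb E[RG]:\|G\|_+\le1\}.$$
We use two standard facts about stationary reversible processes (Komorowski et al. 2012, Chapter 2). The first is
$$\sigma^2(f)=2\sup_G\frac{\mathbb E[fG]^2}{\mathcal E(G)}=2n\|\sqrt nf\|_-^2.\tag{4}$$
The second is that, for the process with generator $n^2L$,
$$\mathbb E\sup_{t\le t_0}\Big(\int_0^tR\,ds\Big)^2\le24\,t_0\|R\|_-^2.\tag{5}$$

### 6.1 Swap Probabilities

Fix modes $i,j$ and a step $\beta'<\beta$ of size $\Delta$. Let $P(x,y)=g_i^\beta(x)g_j^{\beta'}(y)$ and $Q(x,y)=g_i^{\beta'}(x)g_j^\beta(y)$, and put
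$$B(s)=\int\min(e^sP,e^{-s}Q).$$
For step $k$ of a design, the Metropolis rule gives
$$W_k(i)W_{k+1}(j)\,c_k(i,j)=\big[W_k(i)W_{k+1}(i)W_k(j)W_{k+1}(j)\big]^{1/2}B(s),\tag{6}$$
where $e^{2s}=W_k(i)W_{k+1}(j)/[W_k(j)W_{k+1}(i)]$.

**Lemma 1.** *Along any sequence of steps with $d\to\infty$, $\Delta\to\Delta_\infty<\infty$ and $s\to0$, we have $B(s)\to2\Phi(-\Delta_\infty/2)$. Moreover $\Delta^2B(s)\le\kappa+o(1)$, uniformly over all steps and all $s\in\mathbb R$.*

For $s=0$ and fixed $\beta$, the first statement is the calculation of Tawn and Roberts (2018).

*Proof.* Let $h=\log(\beta/\beta')$. By (A1), $\Delta$ is of exact order $h\sqrt d$.

Suppose first that $\Delta\to\Delta_\infty<\infty$. Then $h\to0$, so $I_i$ and $I_j$ vary by a factor $1+o(1)$ over the step. Taylor's theorem gives
$$\log\int P^tQ^{1-t}\to-\tfrac12t(1-t)\Delta_\infty^2\qquad(0\le t\le1).$$
Hence the measure $\sqrt{PQ}$ has mass tending to $e^{-\Delta_\infty^2/8}$. Under its normalisation, $\log(P/Q)$ converges in law to $N(0,\Delta_\infty^2)$, by convergence of moment generating functions near zero. Now
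$$B(s)=\int\sqrt{PQ}\,e^{-|s+\frac12\log(P/Q)|},$$
and the functions $y\mapsto e^{-|s+y/2|}$ are uniformly bounded and Lipschitz. So, uniformly in $s$,
$$B(s)\to e^{-\Delta_\infty^2/8}\,\mathbb E\,e^{-|s+\Delta_\infty\mathcal N/2|},$$
with $\mathcal N$ standard normal. The limit is even and log-concave in $s$. It is therefore largest at $s=0$, where it equals $2\Phi(-\Delta_\infty/2)$.

Suppose instead that $\Delta\to\infty$. Since $I_i+I_j\ge c_0/\beta^2$ for some $c_0>0$, comparison with the convex function $-c_0\log\beta$ gives
$$B(s)\le\int\sqrt{PQ}\le\cosh(h/2)^{-c_0d}\le e^{-\min(\Delta^2,\Delta)/C}.$$
Thus $\Delta^2\sup_sB(s)\to0$. The uniform bound follows by passing to subsequences. ∎

For regular designs $s=O(1/n)$ in (6). Hence $c_k(i,j)=c(k/n;i,j)+o(1)$ uniformly in $k$, for $i\neq j$. Also $n\ge\sqrt d/C$, so $n\rho\to\infty$.

### 6.2 The Mobility Matrix

In this subsection the labels are i.i.d. with law $W$, and $\|\cdot\|_W$ is the corresponding norm. Call a function *$j$-odd* if it changes sign when $\eta_j$ and $\eta_{j+1}$ are exchanged. Let $\mathcal H$ be the space of square-integrable $0$-odd functions. These vanish when $\eta_0=\eta_1$, so the diagonal of $c$ plays no role.

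A *circulation* is a finite family $(s_j)$ of local functions such that $s_j$ is $j$-odd and $\sum_js_j=0$. Under any law that is invariant under the exchanges involved, and for any $G$,
$$\sum_j\mathbb E[s_j\nabla_jG]=-2\,\mathbb E\Big[G\sum_js_j\Big]=0.\tag{7}$$
Define three subspaces of $\mathcal H$, none of which depends on $W$:
$$\mathcal A=\{a_p\},\qquad\mathcal P=\{Dg\},\qquad\mathcal S=\Big\{\sum_j\tau_{-j}s_j:(s_j)\text{ a circulation}\Big\}.$$

**Lemma 2.**

*(i) $\mathcal H=\mathcal A\oplus\overline{\mathcal P}\oplus\overline{\mathcal S}$, and the sum is orthogonal.*

*(ii) For $p\in V$ and $\delta>0$, there are a local $g$ and $s\in\mathcal S$ with*
$$\|c(a_p+Dg)-a_{Mp/W}-s\|_W<\delta .$$

*(iii) $M$ is invertible on $V$, is continuous in $(W,c)$, and satisfies (2) and (3).*

*Proof.* (i) Take $G=\sum_{|k|\le K}\tau_kg$ or $G=\sum_{|k|\le K}k\,p(\eta_k)$ in (7), with $K$ large. This shows that $\mathcal S$ is orthogonal to $\mathcal P$ and to $\mathcal A$. Also
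$$\mathbb E[a_pDg]=-2\,\mathbb E\Big[g\sum_{|k|\le K}\tau_ka_p\Big]=0,$$
because the sum telescopes to a centred variable independent of $g$.

Now let $z\in\mathcal H$ be orthogonal to all three spaces. Choose an orthonormal basis $e_0=1,e_1,\dots,e_{J-1}$ of $L^2(W)$. The products $e_\xi=\prod_ke_{\xi_k}(\eta_k)$, over finitely supported $\xi$, form an orthonormal basis. Regard $\xi$ as a configuration of coloured particles, one at each site with $\xi_k\ne0$. Since $z$ is $0$-odd, its constant part vanishes and its one-particle part lies in $\mathcal A$. So that part vanishes too.

Fix $N\ge2$ particles with given colours. Their configurations form a connected graph, with an edge from $\xi$ to each different configuration $\xi^j$ obtained by exchanging sites $j$ and $j+1$. Put
$$\omega(\xi,\xi^j)=\mathbb E[\tau_jz\;e_{\xi^j}].$$
This function on edges is antisymmetric, shift-invariant, and square-summable modulo shifts.

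A closed path $(\xi(t))$ defines a circulation: let $s_j$ be the sum of $e_{\xi(t)}-e_{\xi(t-1)}$ over the steps that use bond $j$. As $z\perp\mathcal S$, the sum of $\omega$ round every closed path is zero. Hence $\omega$ is the gradient of a function $U$. Orthogonality to $De_\xi$ says that $U$ is harmonic at $\xi$.

Since $\omega$ is shift-invariant, shifting $\xi$ by one site changes $U$ by a constant. This shift can be carried out in $N$ exchanges. As the diameter of $\xi$ tends to infinity, the values of $\omega$ on those $N$ edges tend to zero, by square-summability. So the constant is zero.

It follows that $U$ lifts to a harmonic function of finite energy on the following bounded-degree graph. Its vertices are the $N$-tuples of distinct integers modulo common shifts, and its edges are given by exchanges of adjacent sites. The inclusion of this graph in $\mathbb Z^N/\mathbb Z(1,\dots,1)\cong\mathbb Z^{N-1}$ is a rough isometry, for three reasons.

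- Neighbours are mapped a bounded distance apart.
- Every lattice point is within a bounded distance of a tuple of distinct integers.
- Two such tuples whose coordinates differ by at most $K$ are joined by at most $N^2(K+1)^2$ exchanges. Indeed, it suffices to permute the sites lying between corresponding coordinates.

If two connected bounded-degree graphs are roughly isometric, and one has no non-constant harmonic function of finite energy, then neither has the other (Soardi 1993). The lattice $\mathbb Z^{N-1}$ has none, since the partial differences of such a function would be harmonic and square-summable. Hence $U$ is constant and $\omega=0$. All coefficients of $z$ therefore vanish.

(ii) The infimum in (1) is attained at some $b\in\overline{\mathcal P}$, which is linear in $p$ and satisfies $c(a_p+b)\perp\mathcal P$. By (i), $c(a_p+b)=a_{p'}+s_*$ with $s_*\in\overline{\mathcal S}$. Pairing with each $a_{\tilde p}$ gives $Mp=\chi(W)p'$, so $a_{p'}=a_{Mp/W}$. Now approximate $b$ and $s_*$ by elements of $\mathcal P$ and $\mathcal S$.

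(iii) Since $\mathcal A\perp\mathcal P$,
$$\min_{i\ne j}c(i,j)\,\chi(W)\le M\le\max_{i\ne j}c(i,j)\,\chi(W).$$
This gives invertibility and (3).

Let $m=Mp$. For every $s\in\overline{\mathcal S}$ we have $\frac12\mathbb E[(a_p+b)(a_{m/W}+s)]=p\cdot m$. The Cauchy–Schwarz inequality, which is an equality at $s=s_*$, yields
$$m\cdot M^{-1}m=\inf_{s\in\mathcal S}\tfrac12\,\mathbb E_W\big[(a_{m/W}+s)^2/c\big].\tag{8}$$
Taking $s=0$ proves (2).

By (1) and (8), the quadratic forms $M$ and $M^{-1}$ are both infima of continuous functions of $(W,c)$. So any limit point $M'$ of the mobility along a sequence converging to $(W,c)$ satisfies $M'\le M$ and $M'^{-1}\le M^{-1}$. Hence $M'=M$. ∎

### 6.3 Proof of Theorem 1

We first remove the positions $x_k$. Let $\mathbb E_l$ denote integration over level $l$.

**Lemma 3.** *Let $G\in L^2$ and $H=\mathbb E[G\mid\eta]$. For large $d$,*
$$\|G-H\|^2\le\frac{\|G\|_+^2}{n^2\gamma},\qquad\|H-\mathbb E_nH\|^2\le\frac{\|G\|_+^2}{n^2\rho},\qquad\sum_k\|\nabla_kH\|^2\le\frac{C\|G\|_+^2}{n^2},\tag{9}$$
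$$\|H-\mathbb E_lH\|^2\le C\|G\|_+^2/n\qquad(0\le l\le n).\tag{10}$$
*Moreover, for every function $Y$ of the labels,*
$$|\mathcal E_{\rm sw}(Y,G-H)|\le\big(6\,\mathcal E_{\rm sw}(Y)\,\mathcal E(G)/\gamma\big)^{1/2}.\tag{11}$$

*Proof.* Given $\eta$, the $x_k$ are independent. So the first bound in (9) is the tensorised Poincaré inequality. The second follows from the Poincaré inequality at level $n$, since $H-\mathbb E_nH=\mathbb E[G-\mathbb E_nG\mid\eta]$.

Put $\zeta_k=(\alpha_k-c_k)\nabla_kY$. As $G-H$ is orthogonal to functions of the labels,
$$\mathcal E_{\rm sw}(Y,G-H)=-\mathbb E\Big[(G-H)\sum_k\zeta_k\Big].$$
Given $\eta$, the $\zeta_k$ are centred, and $\zeta_k,\zeta_l$ are independent when $|k-l|\ge2$. Also $\|\zeta_k\|^2\le\mathbb E[c_k(\nabla_kY)^2]$, because $0\le\alpha_k\le1$. Hence $\|\sum_k\zeta_k\|^2\le6\,\mathcal E_{\rm sw}(Y)$, and (11) follows.

Taking $Y=H$ in (11) gives $\mathcal E_{\rm sw}(H)\le(1+\sqrt{6/\gamma})^2\mathcal E(G)$. The off-diagonal rates $c_k(i,j)$ are bounded below, so this proves the third bound in (9).

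For (10), resample $\eta_l$ by moving it to level $n$ through adjacent exchanges, replacing it there, and moving it back. Since $W$ is Lipschitz and bounded below, every intermediate law has bounded density with respect to the stationary law. Hence
$$\|H-\mathbb E_lH\|\le C\Big(\sum_k\|\nabla_kH\|+\|H-\mathbb E_nH\|\Big).$$
Now use (9) and $n\rho\to\infty$. ∎

The main step is an approximate solution of the Poisson equation. For $q\in C^1([0,1];V)$, put $\varphi(u)=\int_u^1M^{-1}q$ and define
$$\Psi(q)=\sqrt n\,\frac{q(0)}{W_0}(\eta_0)+\frac1{\sqrt n}\sum_{k<n}\frac{q'(k/n)}{W_k}(\eta_k),$$
$$X(\varphi)=\frac1{\sqrt n}\sum_{k<n}\big[\varphi(k/n)(\eta_k)-W_k\cdot\varphi(k/n)\big].$$

**Lemma 4.** *There are functions $Y=Y_q$ of $\eta_0,\dots,\eta_{n-1}$ such that*
$$\|n^2LY+\Psi(q)\|_-\to0 .$$
*The difference $Y-X(\varphi)$ does not depend on $\eta_0$ and tends to zero uniformly. Each $\nabla_kY$ is bounded by $n^{-3/2}\log n$ and depends only on labels within distance $\log n$ of $k$.*

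*Proof.* Fix $\delta>0$. Below, $C$ does not depend on $\delta$, while $o(\cdot)$ and $O(\cdot)$ are for fixed $\delta$.

*Step 1: construction.* For each $u$, apply Lemma 2(ii) with $p=\varphi'(u)$, so that $Mp=-q(u)$. By continuity, the resulting pair $(g,s)$ also works in a neighbourhood of $u$. We can therefore choose finitely many pairs $(g_b,s_b)$ and smooth functions $\psi_b\ge0$, compactly supported in $(0,1)$, such that:

- $\sum_b\psi_b\le1$, with equality on $[\delta^2,1-\delta^2]$;
- on the support of $\psi_b$, $\ \|c(u)(a_{\varphi'(u)}+Dg_b)+a_{q(u)/W(u)}-s_b\|_{W(u)}<\delta$.

Write $s_b=\sum_j\tau_{-j}s_{b,j}$ for a circulation $(s_{b,j})$, and set
$$Y=X(\varphi)+n^{-3/2}\sum_{b,k}\psi_b(k/n)\,\tau_kg_b .$$
Since $\varphi(1)=0$, we have, uniformly in $k$ and $\eta$,
$$n^{3/2}\nabla_kY=\tau_k\Big[a_{\varphi'(k/n)}+\sum_b\psi_b(k/n)Dg_b\Big]+o(1).$$
Put $q_k=q(k/n)$. It follows that
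$$n^{3/2}c_k\nabla_kY=-\tau_ka_{q_k/W_k}+\sum_{b,j}\psi_b\Big(\frac{k-j}n\Big)\tau_{k-j}s_{b,j}+z_k,\tag{12}$$
where $\limsup\frac1n\sum_k\|z_k\|^2\le C\delta^2$. Indeed, $\|z_k\|\le\delta+o(1)$ when $k/n\in[\delta^2,1-\delta^2]$, and $\|z_k\|\le C$ otherwise.

*Step 2: removing the circulations.* Let $\|G\|_+\le1$ and $H=\mathbb E[G\mid\eta]$. Only swaps change $Y$, so (11) gives
$$-\mathbb E[G\,n^2LY]=\frac{\sqrt n}2\sum_k\mathbb E\big[n^{3/2}c_k\nabla_kY\,\nabla_kH\big]+o(1).$$
Insert (12). By (9) and Cauchy–Schwarz, any error terms $z_k$ contribute at most $C(\frac1n\sum_k\|z_k\|^2)^{1/2}$.

For each $l$, consider the law obtained by replacing all the marginals in a fixed window around $l$ by $W_l$. Its density is $1+O(1/n)$. We may therefore use it for the terms located at $l$, at a total cost $o(1)$.

Group the circulation terms by $l=k-j$. Under the modified law, each group vanishes by (7). Similarly, under the law modified around $k$,
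$$\tfrac12\mathbb E[\tau_ka_p\nabla_kH]=\mathbb E[p(\eta_k)\nabla_kH].$$
Thus, up to an error of at most $C\delta+o(1)$,
$$-\mathbb E[G\,n^2LY]=-\sqrt n\sum_{k<n}\mathbb E\Big[\frac{q_k}{W_k}(\eta_k)\nabla_kH\Big].\tag{13}$$

*Step 3: transport to the hot level.* Fix $v\in V$ and $l<n$. For $l\le k\le n$, define a signed measure on labels, with $v$ in position $k$, by
$$\Theta_k=W_0\otimes\dots\otimes W_{l-1}\otimes W_{l+1}\otimes\dots\otimes W_k\otimes v\otimes W_{k+1}\otimes\dots\otimes W_n .$$
Exchanging positions $k$ and $k+1$ turns $\Theta_k$ into $\Theta_{k+1}$. Hence
$$\Theta_l(H)=-\sum_{k=l}^{n-1}\Theta_k(\nabla_kH)+\Theta_n(H).$$
The density of $\Theta_k$ is $(v/W_k)(\eta_k)$ times $\prod_{i=l}^{k-1}(W_{i+1}/W_i)(\eta_i)$. This product has mean 1 and variance at most $C/n$. Also $\Theta_n(H)=\Theta_n(H-\mathbb E_nH)$, because $v$ sums to zero. By (9),
$$\Big|\mathbb E\Big[\frac v{W_l}(\eta_l)H\Big]+\sum_{k=l}^{n-1}\mathbb E\Big[\frac v{W_k}(\eta_k)\nabla_kH\Big]\Big|\le\frac{C|v|(1+\rho^{-1/2})}n .$$

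Apply this with $v=q_l-q_{l-1}$, where $q_{-1}=0$, and sum over $l$. Since $n\rho\to\infty$, the right side of (13) equals
$$\sqrt n\sum_{l<n}\mathbb E\Big[\frac{q_l-q_{l-1}}{W_l}(\eta_l)H\Big]+o(1).$$
By (10), $\sqrt n\,|\mathbb E[(v/W_l)(\eta_l)H]|\le C|v|$ for every $v\in V$. So the differences may be replaced by derivatives, and the last display is $\mathbb E[\Psi(q)G]+o(1)$.

All the errors are uniform in $G$, so $\limsup\|n^2LY+\Psi(q)\|_-\le C\delta$. Letting $\delta\to0$ sufficiently slowly with $d$ gives all the stated properties. ∎

**Proof of Theorem 1(a).** Let $Y,\tilde Y$ correspond to $q,\tilde q$. Independence of the levels and the properties of $\tilde Y-X(\tilde\varphi)$ give
$$\mathbb E[\Psi(q)\tilde Y]\to q(0)\cdot\tilde\varphi(0)+\int_0^1q'\cdot\tilde\varphi=\int_0^1q\cdot M^{-1}\tilde q=:(q,\tilde q).$$
By Lemma 4, $n^2\mathcal E(Y,\tilde Y)=\mathbb E[\Psi(q)\tilde Y]+o(1)\|\tilde Y\|_+$. The case $q=\tilde q$ shows that $\|\tilde Y\|_+$ is bounded. Since $\|n^2LY\|_-=\|Y\|_+$, we obtain
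$$n^2\mathcal E(Y,\tilde Y)\to(q,\tilde q),\qquad\|\Psi(q)\|_-^2\to(q,q).\tag{14}$$

For the constant function $q=m$ we have $\Psi(m)=\sqrt n\,\mathbb E[f\mid\eta_0]$. By (9),
$$\|\sqrt nf-\Psi(m)\|_-^2\le\frac{\operatorname{Var}f}{n\gamma}.\tag{15}$$
The claim follows from (4), (14) and (15). The convergence is uniform because $\|\Psi(m)\|_-^2$ is a quadratic form on the finite-dimensional space $V$. ∎

**Proof of Theorem 1(b).** Let $q_a=-M\varphi_a'$. Then $q_a(0)=0$ and $q_a'=\lambda_a\chi(W)\varphi_a$. So $\Psi(q_a)=\lambda_aX_a$, where $X_a=X(\varphi_a)$. Let $Y_a$ be given by Lemma 4, and run the process with generator $n^2L$.

By (5), uniformly on compact time intervals and in probability,
$$X_a(t)=X_a(0)-\lambda_a\int_0^tX_a\,ds+N_a(t)+o(1),$$
where $N_a$ is the Dynkin martingale of $Y_a$. Its jumps tend to zero uniformly. The predictable covariation of $N_a$ and $N_b$ has density
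$$n^2\sum_k\alpha_k\nabla_kY_a\nabla_kY_b .$$
By (14), the mean of this density tends to $2\lambda_a\mathbb 1_{a=b}$. By the bounds on $\nabla_kY$, its variance is $O((\log n)^5/n)$.

Apply the martingale central limit theorem (Ethier and Kurtz 1986, Theorem 7.1.4), conditionally on the initial state. The $N_a$ converge to independent Brownian motions of variance $2\lambda_at$, independent of the limits of the $X_a(0)$. Those limits are independent standard normals, by Lindeberg's theorem. Hence any finite family of the $X_a$ converges to the corresponding $U_a$.

The functions $q_a/\sqrt{\lambda_a}$ form an orthonormal basis for $(\cdot,\cdot)$, and $(m,q_a)=m\cdot\varphi_a(0)=:h_a$. So (14) gives
$$\Big\|\Psi(m)-\sum_{a\le A}h_aX_a\Big\|_-^2\to\sum_{a>A}\frac{h_a^2}{\lambda_a},$$
and the right side tends to zero as $A\to\infty$. By (5) and (15), the truncation error is uniformly small on compact time intervals. By Fatou's lemma the same bound holds for the tails of the series defining $Z$. The result follows. ∎

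**Proof of Theorem 1(c).** The Efron–Stein inequality, (9) and (10) give
$$\operatorname{Var}G\le\|G-H\|^2+\sum_l\|H-\mathbb E_lH\|^2\le Cn^2\mathcal E(G).$$
Conversely, $\operatorname{Var}Y_1\to1$ and $n^2\mathcal E(Y_1)\to\lambda_1$. ∎

### 6.4 Proof of Theorem 2

The lower bound needs neither regularity nor (A2). For a non-empty proper set $A$ of modes, let $m(A)=\sum_{j\in A}m_j$ and
$$y(\beta)=\sqrt d\int_{\beta_{\min}}^\beta\ \min_{i\in A,\,j\notin A}(I_i+I_j)^{1/2},\qquad\Lambda_A=y(1).$$

**Lemma 5.** *Uniformly over all designs and all $f$,*
$$n\sigma^2(f)\ge\frac{2\Lambda_A^2}{\kappa+o(1)}\cdot\frac{m(A)^2}{\langle W(A)(1-W(A))\rangle}.$$

*Proof.* In (4), take $G=\sum_ky(\beta_k)\mathbb 1_A(\eta_k)$. Then $\mathbb E[fG]=\Lambda_Am(A)$. Since $y(\beta_n)=0$, only swaps change $G$. By reversibility,
$$\mathcal E(G)=\sum_k\big(y(\beta_k)-y(\beta_{k+1})\big)^2\sum_{i\in A,\,j\notin A}W_k(i)W_{k+1}(j)c_k(i,j).$$
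The increment of $y$ is at most $\Delta_k(i,j)$ for each pair in the inner sum. By (6) and Lemma 1, the $k$-th term is at most
$$(\kappa+o(1))\sum_{i\in A}\sqrt{W_k(i)W_{k+1}(i)}\ \sum_{j\notin A}\sqrt{W_k(j)W_{k+1}(j)}.$$
Put $v_k=W_k(A)(1-W_k(A))$. By Cauchy–Schwarz, the product of the two sums is at most $\sqrt{v_kv_{k+1}}\le\frac12(v_k+v_{k+1})$. Hence $\mathcal E(G)\le(\kappa+o(1))\,n\langle v\rangle$. ∎

**Lower bounds.** For a balanced target, $\Lambda_A=\Lambda$. Take $A=\{j\}$ and $f=\mathbb 1_{\eta_0=j}-w_j$, and write $\bar W_j=\langle W(j)\rangle$. Lemma 5 gives
$$\mathcal T\ge\frac{2\Lambda^2}{\kappa+o(1)}\cdot\frac{w_j(1-w_j)}{\bar W_j(1-\bar W_j)-\langle(W(j)-\bar W_j)^2\rangle}.\tag{16}$$
For a weight-preserving design the second factor equals 1.

Suppose that $w_1\le1/2$. Some $j$ has $\bar W_j\le w_j\le1/2$, and for this $j$ the second factor is at least 1. Along an asymptotically optimal sequence, (16) forces $\bar W_j\ge w_j-o(1)$ for every $j$. Hence $\bar W\to w$, and (16) then forces the variance terms to vanish.

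Suppose that $w_1>1/2$, and take $j=1$. The denominator in the second factor equals $\frac14-\langle(W(1)-\frac12)^2\rangle$. Together, the two cases prove the lower bounds in (a), and also (c) once the upper bounds are known.

For (d), take $A=\{j:m_j>0\}$. Then $m(A)=\frac12\sum_j|m_j|$, and $W_k(A)(1-W_k(A))\le\frac14$.

**Upper bounds.** Take $n=\lceil\Lambda/\Delta_*\rceil$ equal steps. For any positive Lipschitz schedule with $W(0)=w$, Theorem 1(a) and (3) give
$$n\sigma^2(f)=\frac{2\Lambda^2}\kappa\Big[\int_0^1\sum_j\frac{m_j^2}{W(u)(j)}\,du+o(1)\operatorname{Var}f\Big].\tag{17}$$
The integrand is the asymptotic variance of self-normalised importance sampling on the modes, with proposal $W(u)$. The choice $W\equiv w$ gives $\mathcal T\sim2\Lambda^2/\kappa$.

Now let $w_1>1/2$, and put $S=\sum_{j\ge2}m_j^2/w_j$. Since $m_1=-\sum_{j\ge2}m_j$, Cauchy–Schwarz gives $m_1^2\le(1-w_1)S$. Therefore
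$$\theta(w)\sum_j\frac{m_j^2}{w_j}-\sum_j\frac{m_j^2}{W^*(j)}=(4w_1-2)\big[(1-w_1)S-m_1^2\big]\ge0 .$$
Let $W$ move linearly from $w$ to $W^*$ on $[0,\varepsilon]$ and stay there. By (17) and convexity,
$$\mathcal T\le\frac{2\Lambda^2}\kappa\big(\theta(w)+\varepsilon+o(1)\big).$$
Letting $\varepsilon\to0$ slowly completes (a) and (b).

For (d), use the same construction with $W^*(j)$ proportional to $|m_j|+\varepsilon'$. Let $\varepsilon\to0$ and then $\varepsilon'\to0$. ∎

### 6.5 Proofs of Corollary 1 and Theorem 3

**Proof of Corollary 1.** Here $\Delta(i,j)=\ell(1/r_i+1/r_j)^{1/2}$. Write $\Delta=\Delta(1,2)$. By Theorem 1(a) and (3),
$$\mathcal T\sim\frac{\Lambda^2}{\Delta^2\,\Phi(-\Delta/2)}.\tag{18}$$
This is minimised only at $\Delta=\Delta_*$, where it matches Theorem 2(a).

By Lemma 1, the overall acceptance rate tends to $\frac14\sum_{i,j}2\Phi(-\Delta(i,j)/2)$. The four numbers $\Delta(i,j)^2$ have average $\Delta^2$ and are not all equal. Since $x\mapsto\Phi(-\sqrt x/2)$ is strictly convex, the overall rate exceeds $2\Phi(-\Delta/2)$. This proves (a).

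The limiting ESJD is proportional to $\ell^2$ times the overall acceptance rate. This product is at most $\ell^2$. The term $i=j=1$ alone shows that its maximum is at least $\kappa r_1/8$. So every maximiser has $\ell^2\ge\kappa r_1/8$. With $r_2=2$ we get $\Delta\ge\ell/\sqrt2\to\infty$, and (b) follows from (18). ∎

**Proof of Theorem 3.** Take $r_1=2$, $r_2=r_3=r\ge2$ and $w=(\varepsilon,\frac{1-\varepsilon}2,\frac{1-\varepsilon}2)$. Put $K=d[\log\beta_{\min}]^2$. For $A=\{1\}$ we have $\Lambda_A^2\ge K/2$. By Lemma 5 with $f=\mathbb 1_{\eta_0=1}-\varepsilon$, every weight-preserving design has
$$\mathcal T\ge\frac K{\kappa+o(1)} .$$

Now take the geometric ladder with $\ell=\sqrt r$. Then $n^2\sim K/r$ and $c(2,3)=2\Phi(-1/\sqrt2)>0.47$. The rates $c(1,2)=c(1,3)$ are positive and depend only on $r$. Let
$$W^*=\Big(\sqrt\varepsilon,\tfrac{1-\sqrt\varepsilon}2,\tfrac{1-\sqrt\varepsilon}2\Big),$$
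and normalise $m$ so that $\sum_jm_j^2/w_j=1$. In (2), each pair $(1,j)$ contributes at most
$$\frac2{c(1,2)}\Big(\frac{m_1^2}{\sqrt\varepsilon}+\frac{\sqrt\varepsilon\,m_j^2}{W^*(j)}\Big)=O(\sqrt\varepsilon)$$
for fixed $r$. The pair $(2,3)$ contributes at most
$$\frac1{c(2,3)}\Big(\frac{m_2^2}{W^*(2)}+\frac{m_3^2}{W^*(3)}\Big)\le\frac{1+\sqrt\varepsilon}{c(2,3)}.$$

Choose $\varepsilon$ small, and let $W$ move from $w$ to $W^*$ over a sufficiently short initial interval. Theorem 1(a) then gives $\mathcal T\le5K/r$ for large $d$. Since $5\kappa<7$, every weight-preserving design eventually costs at least $r/7$ times as much. It remains to take $r\ge7R$. ∎
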